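\documentclass{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{mdframed}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gap}{\textsc{Gap-Debuggable}}

\title{Data Debugging in Fixed Dimension is Approximable\\ Exactly When SGD is Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data debugging looks for training samples whose deletion improves the retrained model. Solving it exactly is known to be NP-hard for linear classifiers trained with SGD, even in fixed dimension. This does not tell us how good a subset an efficient algorithm can find. We determine the optimal additive error in the test margin for every loss function in a broad class and every learning rate. Consider one epoch over $n$ samples of norm at most one, in a given order and in any fixed dimension $d\ge4$. If $\mathrm{P}\ne\mathrm{NP}$, there are exactly three cases.
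(1) If the loss is convex and $L$-smooth and the learning rate is at most $2/L$, there is a fully polynomial approximation scheme.
(2) For every other convex configuration, and for every nonconvex loss that is steepest at $-\infty$, the optimal error is $\Theta(\sqrt n)$.
(3) For the remaining losses, which include the ramp and sigmoid losses, it is $\Theta(n)$, the order achieved by an arbitrary subset.
The first two cases persist for any fixed number of epochs when $d\ge6$. Thus the classical stability threshold of gradient descent is also a computational threshold. Logistic regression can be debugged to any accuracy at learning rates up to $8$. At every larger rate, it is NP-hard to tell whether some subset gives margin $c\sqrt n$ or every subset gives margin at most $-c\sqrt n$.
\end{abstract}

\section{Introduction}

Data debugging is the task of deleting training samples so that the model retrained on the rest predicts better. It is used to clean data \cite{hara}, to resolve complaints about query results \cite{rain}, and to trace a prediction to the samples responsible for it \cite{koh}. Practical methods assign a score to each sample, such as its influence \cite{koh} or its Shapley value \cite{shapley}, and delete the samples with the worst scores. Such rules can miss the best subset even for linear models \cite{miss}.

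Guo, Chen, Fu and Miao \cite{guo} studied the complexity of this task for linear classifiers trained by stochastic gradient descent (SGD). Their problem \textsc{Debuggable} asks whether some subset of the data leads to a correct prediction on a given test instance. They proved it NP-hard when the loss is part of the input. With an adversarial training order, they also proved it NP-hard in dimension two for hinge-like losses, at every learning rate. They attributed the hardness to the configuration of SGD, and asked for criteria under which efficient algorithms exist.

These results concern exact solutions. In the fixed-dimensional instances of \cite{guo}, the best test margin can be exponentially smaller than the longest SGD step. A user would usually accept a subset that is nearly as good as the best one, so the following question remains.

\begin{problem}\label{prob}
For a given loss function and learning rate, how close to the best achievable test margin can a polynomial-time debugger come?
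\end{problem}

We answer this question in every fixed dimension $d\ge4$, for all losses satisfying the regularity conditions of Section~\ref{sec:prelim}. The answer depends on a single number $B\in[0,\infty]$, which bounds how much one SGD step can increase the squared distance between two parameters. A dynamic program attains error $2\sqrt{Bn}+\varepsilon$. Our main work is to prove that its dependence on $n$ is optimal for \emph{each} loss and \emph{each} learning rate. Table~\ref{tab} lists the outcomes.

Instability by itself does not give a lower bound. It allows two trajectories to separate, but the debugger may delete any sample that is meant to separate them. Moreover, under a convex loss, a parameter that falls behind receives steps at least as large and tends to catch up. We overcome both obstacles with pairs of samples called \emph{guards}. A guard turns a visible departure from a planned trajectory into a small loss of test margin, and deleting the guard incurs such a loss too. Unstable steps turn the margin already lost into a new departure. This cycle can be forced to repeat $\Theta(n)$ times, however slightly the learning rate exceeds the threshold.

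The contributions are as follows.
\begin{itemize}
\item For every regular nonconvex loss, error $c\sqrt n$ is NP-hard to attain at every learning rate. If $B=\infty$, so is error $cn$ (Theorem~\ref{thm:nonconvex}).
\item If $B<\infty$, error $2\sqrt{Bn}+\varepsilon$ is attainable in time polynomial in $n$ and $1/\varepsilon$. The algorithm also handles a deletion budget and a validation set (Theorem~\ref{thm:alg}).
\item For every regular convex loss with $B>0$, error $c\sqrt n$ is NP-hard to attain in dimension three (Theorem~\ref{thm:convex}). With two more dimensions, this holds for any fixed number of epochs (Theorem~\ref{thm:epochs}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Optimal additive error of polynomial-time data debugging for regular losses, assuming $\mathrm P\ne\mathrm{NP}$ (one epoch, fixed $d\ge4$). Here $L$ is the least Lipschitz constant of the derivative of the loss.}\label{tab}
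\begin{tabular}{lccc}
\toprule
Loss Function & Learning Rate & $B$ & Error\\
\midrule
Convex, smooth (logistic: $L=1/4$) & $\eta\le2/L$ & $0$ & any $\varepsilon>0$\\
Convex, smooth & $\eta>2/L$ & $(0,\infty)$ & $\Theta(\sqrt n)$\\
Convex, nonsmooth (hinge, perceptron) & any & $(0,\infty)$ & $\Theta(\sqrt n)$\\
Nonconvex, steepest at $-\infty$ & any & $(0,\infty)$ & $\Theta(\sqrt n)$\\
Other nonconvex (ramp, sigmoid) & any & $\infty$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
The closest work is \cite{guo}. We take from it the problem and the idea of encoding \textsc{Subset Sum} in the retained samples. For least squares solved exactly, Moitra and Rohatgi \cite{moitra} gave algorithms and lower bounds for changing the sign of a coefficient by removing data. Kelbel, Archer and Russo \cite{kelbel} proved that optimizing the \emph{order} of gradient updates is NP-complete and developed certificates for that problem. The choice of a training sequence was treated as optimal control in \cite{lessard}. Chatziafratis, Roughgarden and Wang \cite{crw} simulated polynomial-space computations by online gradient descent, with growing dimension and without deletions.

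Hardt, Recht and Singer \cite{hrs} based their stability analysis of SGD on the fact that convex $L$-smooth gradient steps are nonexpansive when $\eta\le2/L$. Bassily, Feldman, Guzm\'an and Talwar \cite{bassily} showed that trajectories for nonsmooth convex losses separate at a square-root rate, with a matching example in high dimension. Our algorithm combines their estimates with the classical rounding of dynamic programs \cite{ibarra}. Gunn \cite{gunn} used a different stability assumption to predict the effect of a \emph{given} deletion. Cycles of logistic regression at large learning rates were studied in \cite{meng}. To our knowledge, no earlier work shows that instability makes the search for a good subset hard to approximate.

\section{Preliminaries and Problem Definition}\label{sec:prelim}

\textbf{Linear classifiers and training data.}
A linear classifier with parameter $\bw\in\mathbb R^d$ predicts the sign of $\bw^\top\mathbf x$. We identify a sample $(\mathbf x,y)$, where $y=\pm1$, with the vector $\bz=y\mathbf x$. The training data is a sequence $T=(\bz_1,\dots,\bz_n)$, and subsets inherit its order. The test instance is $\bv=y_{\rm test}\mathbf x_{\rm test}$. These vectors are rational and have Euclidean norm at most $1$.

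\textbf{Loss functions and learning rates.}
Fix a nonincreasing Lipschitz loss $\Loss$, applied to $\bw^\top\bz$, and a rational learning rate $\eta>0$. Put
\[
G=-\eta\Loss',\qquad H=\sup G .
\]
At a kink of $\Loss$, the value of $G$ is one of its one-sided limits, fixed in advance. We call $\Loss$ \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] Finitely many rational \emph{breakpoints} divide $\mathbb R$ into open intervals. On each interval $G$ is $C^2$, the functions $G'$ and $G''$ are bounded, and $G''$ either vanishes identically or has finitely many zeros.
\item[(R2)] $G_0:=G(0^-)>0$, so barely misclassified samples have a nonzero gradient.
\item[(R3)] $G(m)=G(-\infty)+O(1/|m|)$ as $m\to-\infty$, and $G(m)=\inf G+O(1/m)$ as $m\to+\infty$.
\item[(R4)] For rational $m$, the value $G(m)$ can be computed to any number of bits in polynomial time.
\end{itemize}
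All losses below are regular. Examples are the logistic loss $\ln(1+\exp(-m))$, the hinge-like losses $\alpha\max\{0,\beta-m\}$ with rational $\alpha>0$ and $\beta\ge0$, the Huberized hinge loss, the ramp loss $\min\{2,\max\{0,1-m\}\}$, and the sigmoid loss $1/(1+\exp(m))$.

\textbf{Stochastic gradient descent.}
SGD starts from a rational $\bw^{(0)}$ and processes a sample $\bz$ by the map
\[
F_\bz(\bw)=\bw+G(\bw^\top\bz)\,\bz .
\]
We call $\bw^\top\bz$ the \emph{gate} of this step. An epoch processes the retained samples in order. As in the fixed-loss results of \cite{guo}, there is one epoch unless stated otherwise. Let $\bw(T')$ be the result of training on $T'\subseteq T$. The \emph{margin} of $T'$ is $\bv^\top\bw(T')$, and $\OPT$ is the largest margin of a subset. The \emph{error} of $T'$ is $\OPT$ minus its margin.

\textbf{Instability index.}
Define
\[
B=\sup_{a,b\in\mathbb R}\Big\{\big(G(a)-G(b)\big)^2+2(a-b)\big(G(a)-G(b)\big)\Big\}\in[0,\infty].
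\]
We say that SGD is \emph{stable} if $B=0$.

\begin{lemma}\label{lem:B}
(a) $\|F_\bz(\bw)-F_\bz(\bw')\|^2\le\|\bw-\bw'\|^2+B$ whenever $\|\bz\|\le1$.

(b) $B=0$ if and only if $\Loss$ is convex and $\Loss'$ is $(2/\eta)$-Lipschitz.

(c) $B<\infty$ if and only if $G(-\infty)=H$. In particular, $B<\infty$ for every convex loss.
\end{lemma}
\begin{proof}
For (a), expand the square and take $a=\bw^\top\bz$ and $b=\bw'^\top\bz$. For (b), observe that $B=0$ means $-2(a-b)\le G(a)-G(b)\le0$ for all $a>b$. For (c), if $G(a)>G(-\infty)$ for some $a$, then letting $b\to-\infty$ gives $B=\infty$. Otherwise, for $a>b$,
\[
(a-b)\big(G(a)-G(b)\big)\le\max\{a,0\}\big(G(a)-\inf G\big)+\max\{-b,0\}\big(H-G(b)\big),
\]
which is bounded by (R3).
\end{proof}

\textbf{Problem definition.}
For fixed $\Loss$, $\eta$, $d$ and a positive function $\mu$, consider the following promise problem.
\begin{center}
\begin{minipage}{0.8\textwidth}
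\begin{mdframed}[linewidth=1pt]
\Gap$(\mu)$

\textbf{Input:} Training data $T$ of size $n$, initial parameter $\bw^{(0)}$, test instance $\bv$.

\textbf{Output:} ``Yes'' if $\OPT\ge\mu(n)$; ``No'' if $\OPT\le-\mu(n)$.
\end{mdframed}
\end{minipage}
\end{center}
We reduce from the following NP-hard problem \cite{karp}.
\begin{center}
\begin{minipage}{0.8\textwidth}
\begin{mdframed}[linewidth=1pt]
\textsc{Subset Sum}

\textbf{Input:} Positive integers $a_1,\dots,a_k$ and $t$, with $t<A:=\sum_ia_i$.

\textbf{Output:} ``Yes'' if some of the $a_i$ sum to $t$; ``No'' otherwise.
\end{mdframed}
\end{minipage}
\end{center}
Let $\ell$ be its input length, so that $k\le\ell$ and $A\le2^\ell$. We may assume that $\ell$ is large, and $o(\cdot)$ refers to $\ell\to\infty$.

Our training sets begin with one \emph{item sample} for each $a_i$. A subset is \emph{exact} if its retained items sum to $t$. Each reduction has two properties.
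\begin{itemize}
\item \underline{If:} An exact subset that retains all non-item samples has margin at least $\mu(n)$.
\item \underline{Only if:} Every inexact subset has margin at most $-\mu(n)$.
\end{itemize}
Hence an algorithm with error at most $\mu(n)$ solves \textsc{Subset Sum}. So does an algorithm that merely corrects the prediction whenever margin $\mu(n)$ is achievable. Hardness extends to higher dimensions by appending zero coordinates.

\section{Results for Nonconvex Loss Functions}\label{sec:nonconvex}

We begin with nonconvex losses, where falling behind can make a parameter move more slowly. The first two devices in this reduction are used again in Section~\ref{sec:convex}.

\begin{theorem}\label{thm:nonconvex}
Let $\Loss$ be nonconvex, $\eta>0$ and $d\ge4$. There is $c>0$ such that \Gap$(c\sqrt n)$ is NP-hard. If $B=\infty$, there is $c>0$ such that \Gap$(cn)$ is NP-hard.
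\end{theorem}

We describe the construction here. Appendix~\ref{app:A} gives the complete proof.

\begin{proof}[Proof Sketch]
Two coordinates record whether the retained sum is at least $t$ and whether it is at most $t$. A violation is amplified much faster than any surplus in the other coordinate.

\underline{Item samples.} For a small $\zeta>0$, the item samples are $\zeta a_i\bd$, where $\|\bd\|^2\le2$ and $\bd^\top\bw^{(0)}=-1$. If the retained items sum to $t'$, then by Lemma~\ref{lem:items} they lead to the parameter
\begin{equation}\label{eq:items}
\bw^{(0)}+\big(G_0\zeta t'+O(\zeta^2A^2)\big)\bd .
\end{equation}
We always put $\rho=\zeta^2$. Real numbers that specify reference points or speeds below are replaced by rationals within $\rho$ of them.

\underline{Instructions.} Consider some \emph{working} coordinates together with an \emph{offset} coordinate. The offset starts at $N^3$, where $N$ is the number of samples to be generated. The reduction maintains a reference point $(\hat\bw,\hat b)$, initially with $\hat b=N^3$. An \emph{instruction} $(\bp,m,\gamma)$ consists of a direction, a gate and a speed. It generates the sample
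\[
\bz=(\bp,\theta),\qquad\theta=(m-\bp^\top\hat\bw)/\hat b,
\]
whose gate at the reference point is exactly $m$. The reference point then moves by $\gamma\bz$, and $\hat b$ is rounded to a multiple of $\rho$.

Let $(\mathbf f,h)$ be the actual parameter minus the reference point. Let $\sigma=1$ if the sample is retained and $\sigma=0$ otherwise. Then
\begin{equation}\label{eq:dev}
u=\bp^\top\mathbf f+\theta h,\quad\Delta=\sigma G(m+u)-\gamma,\quad
\mathbf f\leftarrow\mathbf f+\Delta\bp,\quad h\leftarrow h+\theta\Delta+O(\rho).
\end{equation}
Lemma~\ref{lem:offset} shows that $\theta=O(N^{-2})$ and $h=O(N^{-1})$ for every subset.

\underline{Constants.} Lemma~\ref{lem:constants} provides rationals $q$, $m_1<m_2$, $\lambda>0$, $r>0$ and $0<\gamma_1<\gamma_2<\gamma_3$, with $\gamma_3-\gamma_2\le(\gamma_2-\gamma_1)/2$, that have the following properties. For $\gamma_0=(G(q^-)+G(q^+))/2$,
\begin{gather}
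\operatorname{sign}(u)\big(G(q+u)-\gamma_0\big)\ge\lambda|u|\quad\text{for }0<|u|\le r,\label{eq:repel}\\
G\le\gamma_1\text{ on }[m_1-r,m_1+r],\quad G\ge\gamma_2\text{ on }[m_2-r,m_2+r],\quad G\le\gamma_3\text{ on }[m_2-r,\infty).\label{eq:speeds}
\end{gather}
If $B=\infty$, then $G\le\gamma_1$ on all of $(-\infty,m_1+r]$. Put $W=m_2-m_1$. Take a rational $p\in(0,1/2]$ so small that $R=r/(4p)$ satisfies
\[
p(H+1)\le R,\qquad 2W/R\le1/2,\qquad(2W/R)^2H\le r/2 .
\]

\textbf{The reduction.} Let $\zeta=2^{-3\ell}$ and $J=\ell^3$. Let $K$ be a sufficiently large constant multiple of $\ell$, and put $N=K+J$. There are two planes, each with one working coordinate and one offset coordinate. Set
\[
\bw^{(0)}=(-1,N^3,0,N^3),\qquad\bd=(1,0,-1,0).
\]
The two working references start at $-1+G_0\zeta(t-\frac12)$ and $-G_0\zeta(t+\frac12)$. After the item samples, each plane receives the following instructions. Their samples are zero in the other plane.

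\underline{Phase 1.} There are $K$ copies of $(p,q,\gamma_0)$.

\underline{Phase 2.} For $i=0,\dots,J-1$ there is an instruction $(p_i,m_2,\gamma_2)$. Put $R_0=R$ and $R_{i+1}=R_i+p_i(\gamma_2-\gamma_1)$. If $B<\infty$, then $p_i$ is $W/R_i$ rounded to a multiple of $2^{-J}$. If $B=\infty$, then $p_i=W/R$.

\underline{Test instance.} In each plane, generate one more vector, with direction $1/2$ and gate $R_J/16$. Their concatenation is $\bv$.

An inexact subset starts slightly behind the reference in one plane. Phase 1 increases this distance to at least $R$, and Phase 2 increases it to at least $R_J$, which has order $\sqrt J$ or $J$. The lead in the other plane is at most $R_J/2+O(K)$.
\end{proof}

\section{Results for Convex Loss Functions}\label{sec:convex}

For a convex loss, $G$ is nonincreasing and $B$ is finite. We show that an approximation scheme exists when $B=0$, and that the optimal error has order $\sqrt n$ as soon as $B>0$.

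\subsection{The Easy Case}

The algorithm needs only $B<\infty$, so it also covers nonconvex losses that are steepest at $-\infty$.

\begin{theorem}\label{thm:alg}
Let $B<\infty$, and fix $d$ and the number $E$ of epochs. Given $\varepsilon\in(0,1)$ and a deletion budget, call a subset feasible if it respects the budget. Each of the following can be found in time $(n/\varepsilon)^{O(dE)}$ times a polynomial in the input length.
\begin{enumerate}
\item A feasible subset whose margin is within $2\sqrt{BEn}+\varepsilon$ of the best feasible margin.
\item Given a validation set in the unit ball, a feasible subset that correctly classifies at least as many of its instances as any feasible subset classifies with margin greater than $2\sqrt{BEn}+\varepsilon$.
\end{enumerate}
\end{theorem}

Put $\varepsilon'=\varepsilon/(2En)$ and consider the grid $\bw^{(0)}+(\varepsilon'/d)\mathbb Z^d$. By (R4), for each grid point $\bw$ we can deterministically compute a grid point $\tilde F_\bz(\bw)$ within $\varepsilon'$ of $F_\bz(\bw)$. Every run of these rounded steps from $\bw^{(0)}$ stays in the set $Q$ of grid points within $En\lceil H+1\rceil$ of $\bw^{(0)}$, and $|Q|=(n/\varepsilon)^{O(d)}$. Algorithm~\ref{alg} guesses the starting point of each epoch and runs all epochs side by side.

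\begin{algorithm}[ht]
\caption{Rounded Trajectory Search}\label{alg}
\KwIn{Training data $T$, initial parameter $\bw^{(0)}$, accuracy $\varepsilon$, deletion budget.}
\KwOut{A list of feasible subsets with their rounded final parameters.}
For all $\mathbf u\in Q^E$ with $\mathbf u_1=\bw^{(0)}$, store the empty subset under the key $(\mathbf u;\mathbf u_1,\dots,\mathbf u_E)$\;
\For{$i=1,\dots,n$}{
Replace each entry by two: one deletes $\bz_i$ and keeps its key $(\mathbf u;\bw_1,\dots,\bw_E)$, and the other retains $\bz_i$ and has key $(\mathbf u;\tilde F_{\bz_i}(\bw_1),\dots,\tilde F_{\bz_i}(\bw_E))$\;
Discard keys outside $Q^{2E}$, and keep one subset with fewest deletions for each remaining key\;
}
Return the feasible entries with $\bw_j=\mathbf u_{j+1}$ for all $j<E$, each with its $\bw_E$\;
\end{algorithm}

\begin{proof}
Let $\tilde\bw(T')$ be the result of the rounded run on $T'$. By Lemma~\ref{lem:B}(a), the distance $d_i$ between the true and rounded runs after $i$ steps satisfies $d_{i+1}\le\sqrt{d_i^2+B}+\varepsilon'$. Induction gives $d_i\le\sqrt{Bi}+i\varepsilon'$. Hence, for every subset,
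\[
\|\bw(T')-\tilde\bw(T')\|\le Z:=\sqrt{BEn}+\varepsilon/2 .
\]
The future of an entry depends only on its key. Thus, for each feasible $T'$, the output contains a feasible $T''$ with $\tilde\bw(T'')=\tilde\bw(T')$. For the first claim, return the entry maximizing $\bv^\top\tilde\bw$. Its error is at most $2Z$. For the second, maximize the number of validation instances with rounded margin greater than $Z$. A true margin above $2Z$ gives a rounded margin above $Z$, and a rounded margin above $Z$ gives a positive true margin. There are at most $|Q|^{2E}$ keys, which gives the running time.
\end{proof}

\subsection{The Hard Case}

\begin{theorem}\label{thm:convex}
Let $\Loss$ be convex, $B>0$ and $d\ge3$. There is $c>0$ such that \Gap$(c\sqrt n)$ is NP-hard.
\end{theorem}

We describe the construction here. Appendix~\ref{app:B} gives the complete proof.

\begin{proof}[Proof Sketch]
We use item samples and instructions as in Section~\ref{sec:nonconvex}, with two working coordinates. Let $J=\ell^2$. Let $\delta$ be the square of a small positive rational constant, and put $\tau=\sqrt{\delta/J}$.

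\underline{The parameters.} Let $N$ be the number of non-item samples. Set $\bw^{(0)}=(-1,0,N^3)$ and $\bd=(1,0,0)$. The reference starts at $(-1+G_0\zeta t,0,N^3)$. Write the deviation from it as
\[
(e,\,-\tau D,\,h),\qquad\text{and put}\quad\varphi=\tau^2D .
\]
We call $D$ the \emph{lag}. Let $[p,c,m]$ denote the instruction with direction $(p,c\tau)$, gate $m$ and speed $G(m)$. Up to an additive $O(\rho)$ in each update, \eqref{eq:dev} becomes
\begin{equation}\label{eq:dev2}
\begin{gathered}
u=pe-c\varphi+\theta h,\qquad\Delta=\sigma G(m+u)-G(m),\\
e\leftarrow e+p\Delta,\qquad D\leftarrow D-c\Delta,\qquad h\leftarrow h+\theta\Delta .
\end{gathered}
\end{equation}

\underline{Guards.} A guard is a pair $[s,c_1,m_0]$, $[-s,1,m_0]$ provided by Lemma~\ref{lem:guard}, where $s$ is a small constant. It can decrease the lag only slightly. If $|e|$ exceeds a constant $r$, or if one of its samples is deleted, the guard \emph{fires} and raises the lag by at least about $2g$. Here $g=\Theta(s^2)$ is a constant. Put $\omega=g/(8\lceil H\rceil)$.

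\underline{Checks.} The item samples are followed by checks $0,1,\dots,J$. A check is a sequence of instructions called \emph{probes}, with a guard before each probe and another guard at the end. Since $B>0$, the function $G$ is not $2$-Lipschitz. There are two cases.

\emph{Continuous case.} If $G$ is continuous, there is a rational non-breakpoint $q$ with $G'(q)<-2$. Necessarily $G(q)>0$. Choose rationals $0<p_-<p_+<1$ with $p_-^2|G'(q)|$ close to $1$ and $p_+^2|G'(q)|\in(2,3)$. Then choose a rational $\lambda\in(1,\sqrt2)$ and a small $r>0$ such that $[q-3r,q+3r]$ contains no breakpoint and, on this interval,
\begin{equation}\label{eq:probes}
\lambda^2<p_+^2|G'|-1<\lambda^3,\qquad\big|\,p_-^2|G'|-1\,\big|\le\tfrac14 .
\end{equation}
We also require $4r<p_-G(q)$ and $r<G_0/2$. For $j\ge1$, let $K_j$ be the least integer with $\lambda^{K_j}\ge1/(j\tau^2)$. Put $K'=\sum_{j=1}^JK_j$, $K_0=4K'$ and $\zeta=\lambda^{-2K_0}$. Check $0$ has $K_0$ \emph{expanding} probes $[p_+,0,q]$. For $j\ge1$, check $j$ has, in this order,
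\begin{itemize}
\item $K_j$ \emph{contracting} probes $[p_-,0,q]$,
\item one \emph{writing} probe $[p_-,\omega,q]$,
\item $K_j$ expanding probes $[p_+,0,q]$.
\end{itemize}

\emph{Jump case.} Otherwise $\Gamma=G(q^-)-G(q^+)>0$ at some breakpoint $q$. Let $\Lambda$ bound $|G'|$ away from the breakpoints. Choose a rational $p_0\in(0,1/2]$ with $p_0^2\Lambda\le1/4$. Choose $r>0$ such that $4r<p_0\Gamma$ and $[q-4r,q)$ contains no breakpoint. Put $\zeta=4^{-J}$ and $\xi=8^{-J}$. Every check has the two probes $[p_0,-\omega,q-\xi]$ and $[-p_0,-\omega,q-\xi]$.

\underline{Test instance.} The vector $\bv$ is generated by a last instruction, with direction $(0,1/2)$ and gate $g\tau J/4$.

For an inexact subset, check $0$ amplifies the discrepancy in the sum until a guard fires. Each later check transfers the existing lag to $e$ and makes another guard fire. The final lag is at least $gJ$, which costs $\Omega(\tau J)=\Omega(\sqrt J)$ in margin. Larger lags are detected sooner, and so the total length is only $O(J)$. An exact subset that retains all checks stays close to the reference throughout.
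\end{proof}

The lower bound survives repeated passes over the data. The proof is in Appendix~\ref{app:epochs}.

\begin{theorem}\label{thm:epochs}
Let $0<B<\infty$ and fix the number $E$ of epochs. There is $c>0$ such that \Gap$(c\sqrt n)$ is NP-hard for $d\ge6$. If $\Loss$ is convex, $d\ge5$ suffices.
\end{theorem}

Every step has length at most $H$, so after one epoch every subset has error at most $2Hn$. Together with Lemma~\ref{lem:B} and the theorems above, this gives the classification.

\begin{corollary}\label{cor}
Assume $\mathrm P\ne\mathrm{NP}$, and fix a regular loss, a learning rate and $d\ge4$. Data debugging has a fully polynomial additive approximation scheme if and only if $B=0$. The optimal polynomial-time error is $\Theta(\sqrt n)$ if $0<B<\infty$, and $\Theta(n)$ if $B=\infty$.
\end{corollary}

\textbf{Remarks.} The reductions are deterministic, so the lower bounds also apply to randomized debuggers unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

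For a hinge-like loss with $\beta\ge0$, the learning rate may depend on $n$. Dividing $\bw$ by $\alpha\eta$ turns $G$ into the indicator of $m<q$, where $q=\beta/(\alpha\eta)$. For this function, the constants and the number of samples in Theorem~\ref{thm:convex} do not depend on $q$. The number $q$ enters only through the gates, and Lemma~\ref{lem:offset} permits gates of size $O(n)$. Also $B=\alpha^2\eta^2$ before rescaling. The optimal error is therefore $\Theta(\eta\sqrt n)$ for every efficiently computable rate $\eta=\eta(n)\in[1/n,1]$. At the usual rate $\eta=\Theta(1/\sqrt n)$, the hinge loss thus has a constant barrier to approximation, while the logistic loss has an approximation scheme.

\section{Discussion and Conclusion}

Corollary~\ref{cor} answers Problem~\ref{prob} in every fixed dimension $d\ge4$. It also makes precise the suggestion of \cite{guo} that the configuration of SGD governs the difficulty of debugging. For approximation in fixed dimension, the deciding property is whether a step can increase the distance between two parameters.

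The lower bounds apply to every polynomial-time method, including methods that recompute scores after each deletion. They hold even when some subset gives a very confident correct prediction. They also show a cost of bounded losses such as the ramp and sigmoid losses. These losses ignore badly misclassified samples in order to resist outliers, and the same feature puts them in the hardest class.

The results have limits. The algorithm is polynomial only for fixed $d$ and $E$. The hard instances use a chosen training order, an initial parameter of norm $O(n^3)$, and features with polynomially many bits. Some nonzero initialization is necessary, because the empty subset shows that a no-instance has $\|\bw^{(0)}\|\ge\mu(n)$. The linear lower bound for $B=\infty$ is proved only for one epoch. It remains open whether the same classification holds for a random training order and for the lowest dimensions.

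\appendix
\section{Detailed Proofs for Section~\ref{sec:nonconvex}}\label{app:A}

\textbf{Notations.} Implied constants may depend on $G$ and on the constants chosen from it. By (R1) and (R4), one-sided limits of $G$ at rational points, including $G_0$ and $G(q^\pm)$, are computable in polynomial time.

\begin{lemma}\label{lem:items}
If $\zeta A$ is sufficiently small, then \eqref{eq:items} holds.
\end{lemma}
\begin{proof}
The item samples move $\bw$ in the direction $\bd$ and increase $\bd^\top\bw$ by at most $2H\zeta A<1$ in total. Thus $\bd^\top\bw$ stays in $[-1,0)$, and every gate lies in $[-\zeta A,0)$. There $G=G_0+O(\zeta A)$ by (R1). Summing the retained steps gives \eqref{eq:items}.
\end{proof}

\begin{lemma}\label{lem:offset}
Consider at most $N+1$ instructions with $\|\bp\|\le1$, $m=O(N)$ and $\gamma=O(1)$. Suppose that $\rho\le N^{-2}$ and that initially $\|\hat\bw\|=O(1)$ and $h=0$. For large $N$, we have $\theta=O(N^{-2})$ and $h=O(N^{-1})$ throughout, for every subset. The samples can be computed in polynomial time.
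\end{lemma}
\begin{proof}
We always have $\|\hat\bw\|=O(N)$. As long as $\hat b\ge N^3/2$, it follows that $\theta=O(N^{-2})$, so $\hat b$ changes by $O(N^{-2})$ per step. By induction, $\hat b\ge N^3/2$ throughout. Since $\Delta=O(1)$, each step changes $h$ by $O(N^{-2})$. Finally, $\hat\bw$ is a sum of $O(N)$ given rational vectors and $\hat b$ is rounded at every step, so all bit lengths are polynomial.
\end{proof}

In both reductions, $\|\bp\|$ is at most a constant smaller than $1$. The generated samples therefore lie in the unit ball for large $\ell$, and so do the test vectors.

\begin{lemma}\label{lem:constants}
If $\Loss$ is nonconvex, the constants described in Section~\ref{sec:nonconvex} exist.
\end{lemma}
\begin{proof}
The function $G$ is not nonincreasing. By (R1), it has an upward jump at a rational $q$, or $G'(q)>0$ at a rational non-breakpoint $q$. Either case gives \eqref{eq:repel} for small $\lambda$ and $r$.

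If $B<\infty$, take a rational non-breakpoint $m_1$ slightly to the left of $q$, and put $S_0=G(m_1)$. If $B=\infty$, then $G(-\infty)<H$ by Lemma~\ref{lem:B}. In that case take $m_1$ so negative that $S_0:=\sup_{m\le m_1+1}G(m)<H$. In both cases $S_0<S:=\sup_{m>m_1}G(m)$.

Choose rationals with $S_0<\gamma_1<\gamma_2<S<\gamma_3$, where $\gamma_2$ and $\gamma_3$ are close enough to $S$ that $\gamma_3-\gamma_2\le(\gamma_2-\gamma_1)/2$. Every value of $G$ is a one-sided limit. Hence $G(m_2)>\gamma_2$ at some rational non-breakpoint $m_2>m_1$. Decreasing $r$ gives \eqref{eq:speeds} and the additional claim for $B=\infty$.
\end{proof}

In the next two lemmas, $f$ is the deviation of the working coordinate in one plane.

\begin{lemma}\label{lem:phase1}
If Phase 1 starts with $f\le-G_0\zeta/4$, it ends with $f\le-R$ for every choice of deletions. If it starts with $f\ge G_0\zeta/4$ and all its samples are retained, it ends with $f\ge R$.
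\end{lemma}
\begin{proof}
First consider the steps before $|f|$ first exceeds $2R$. We show by induction that $f$ keeps its sign, $|f|$ increases, and $|h|\le|f|$. Initially $h=0$. Given these properties, $u=pf+\theta h$ has the sign of $f$ and satisfies $p|f|/2\le|u|\le r$. By \eqref{eq:repel} and $\rho=o(|f|)$,
\[
\operatorname{sign}(f)\,\Delta\ge\lambda|u|-\rho\ge\lambda p|f|/3 .
\]
When $f<0$, this also holds for a deleted sample, since deletion can only decrease $\Delta$. Thus $|f|$ increases by $p|\Delta|$, whereas $|h|$ increases by at most $|\theta\Delta|+O(\rho)\le p|\Delta|$. This completes the induction. Each step multiplies $|f|$ by at least $1+\lambda p^2/3$, so $|f|$ exceeds $2R$ within $O(\log(1/\zeta))\le K$ steps.

From then on, $f$ keeps its sign and $|f|\ge R$. Indeed, if $R\le|f|\le2R$, then $\theta h=o(1)$ and the displayed inequality applies again. If $|f|>2R$, one step changes $f$ by at most $p(H+1)\le R$.
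\end{proof}

\begin{lemma}\label{lem:phase2}
Let $f^{\rm in}$ and $f^{\rm out}$ be the values of $f$ before and after Phase 2.
\begin{enumerate}
\item If $f^{\rm in}\le-R$, then $f^{\rm out}\le-R_J$ for every choice of deletions.
\item If $f^{\rm in}\ge0$ and all samples are retained, then $f^{\rm out}\ge0$.
\item Always $f^{\rm out}\le\max\{f^{\rm in},H\}+R_J/2$.
\end{enumerate}
Moreover, $R_J=\Theta(\sqrt J)$ if $B<\infty$, and $R_J=\Theta(J)$ if $B=\infty$.
\end{lemma}
\begin{proof}
We have $0<p_i\le2W/R$, so $r/(2p_i)\ge p_iH$ and $R_i=O(J)$. Also $\gamma_2\le H$. If $B<\infty$, then $p_iR_i=W+o(1)$, and hence $R_{i+1}^2-R_i^2=\Theta(1)$. If $B=\infty$, then $p_iR_i\ge W$ and $R_{i+1}-R_i$ is a positive constant. This proves the last assertion. The gate at step $i$ is $m_2+p_if+o(1)$.

(1) Suppose $f\le-R_i$. The gate is then at most $m_1+r$. If it is at least $m_1-r$, or if $B=\infty$, then $\sigma G\le\gamma_1$ at this gate. The new value of $f$ is at most $-R_i-p_i(\gamma_2-\gamma_1)=-R_{i+1}$. In the remaining case, $p_if<-W-r+o(1)\le-p_iR_i-r/2$, so $f\le-R_i-p_iH$. The new value is at most $-R_i-p_i\gamma_2\le-R_{i+1}$.

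(2) Suppose $f\ge0$, so the gate is at least $m_2-r$. If it is at most $m_2+r$, then $f$ does not decrease. Otherwise $f\ge r/(2p_i)\ge p_i\gamma_2$, and $f$ decreases by at most $p_i\gamma_2$.

(3) If $f<0$, its new value is at most $H$. If $f\ge0$, it increases by at most $p_i(\gamma_3-\gamma_2)\le(R_{i+1}-R_i)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
The construction takes polynomial time and has $n=k+2N=\Theta(J)$ samples. By \eqref{eq:items}, the two working deviations after the items are
\[
f_1=G_0\zeta\big(t'-t+\tfrac12\big)+o(\zeta),\qquad f_2=G_0\zeta\big(t-t'+\tfrac12\big)+o(\zeta).
\]
Afterwards the two planes evolve separately. In terms of the final deviations, the margin is $R_J/8+(f_1+f_2)/2+o(1)$.

\underline{If.} For an exact subset, both deviations start at $G_0\zeta/4$ or more. If all later samples are retained, both end nonnegative by Lemmas~\ref{lem:phase1} and~\ref{lem:phase2}. The margin is at least $R_J/8-o(1)$.

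\underline{Only if.} For an inexact subset, one deviation starts at $-G_0\zeta/4$ or less, and so ends at $-R_J$ or less. The other is $O(K)$ after Phase 1, and so ends at most $R_J/2+O(K)$. The margin is at most $-R_J/8+O(K)$.

Since $K=O(\ell)=o(R_J)$, both claims follow from the size of $R_J$.
\end{proof}

\section{Detailed Proofs for Section~\ref{sec:convex}}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:convex}}

\textbf{Notations.} Constants are chosen in this order: first $q$, $r$ and the other constants of the two cases; then $s$ sufficiently small; then $\delta$ sufficiently small. Finally $\ell$ is large. The constants in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $s$ or $\delta$. Those in $O_s(\cdot)$ may depend on $s$.

Let $N_j$ be the number of samples in check $j$. For $j\ge1$ we have $j\tau^2\le\delta$ and $N_j=O(\log(1/(j\tau^2)))$. Since $\sum_{j=1}^J\ln(J/j)\le J$, both cases satisfy
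\begin{equation}\label{eq:length}
J\le N=O\big(J\log(1/\delta)\big),\qquad(j+2)\tau^2N_j=O\big(\delta\log(1/\delta)\big)\quad(0\le j\le J).
\end{equation}
Put
\[
\nu=|h|/N+\rho,\qquad X=s^3|\varphi|+\nu .
\]
By Lemma~\ref{lem:offset}, $|\theta h|\le\nu=O(N^{-2})=o(\tau^2)$. By \eqref{eq:dev2}, each sample changes $\varphi$ and $\nu$ by at most
\begin{equation}\label{eq:slow}
o(1)\cdot(|\Delta|+\rho).
\end{equation}
After the item samples, $D=h=0$. Moreover, $\zeta A^2=o(1)$. Thus \eqref{eq:items} gives $e=O(\zeta^2A^2)$ for an exact subset and $|e|\ge G_0\zeta/2$ for an inexact one.

\begin{lemma}\label{lem:shape}
One of the following holds.
\begin{enumerate}
\item[(a)] There is a rational $q_0$ such that $G=H$ on $(-\infty,q_0)$ and $G(q_0^+)<H$.
\item[(b)] There are a rational $m_0$, a number $\chi\le0$ computable in polynomial time, and $u_0,\kappa_0>0$, such that $G$ is Lipschitz on $(-\infty,m_0+u_0]$ and
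\begin{gather}
G(m_0+u)\le G(m_0)+\chi u-\kappa_0\min\{u^2,1\}\qquad(u\le u_0),\label{eq:concave}\\
G(m_0+u_0)+H<2G(m_0).\label{eq:far}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
The function $G$ is nonincreasing and nonconstant. Let $q_0=\sup\{m:G(m)=H\}$, with $q_0=-\infty$ if this set is empty. If $q_0$ is finite, it is a breakpoint. This is because, by (R1), if $G$ is constant on a subinterval of a piece, it is constant on that piece. A jump at $q_0$ gives (a), so assume there is none.

Suppose $q_0$ is finite and $G'(q_0^+)<0$. Take $m_0=q_0$ and a rational $\chi\in(G'(q_0^+),0)$. For small $u_0$ and $\kappa_0$, we have $G(m_0+u)\le H+\chi u-\kappa_0|u|$ for all $u\le u_0$. Also $G(m_0+u_0)<H=G(m_0)$. This gives (b).

Otherwise $q_0=-\infty$ or $G'(q_0^+)=0$. By (R1), $G''$ is positive, zero or negative throughout some interval $(q_0,q_1]$ without breakpoints. If $G''\ge0$ there, then $G$ is nondecreasing there; for $q_0=-\infty$ this uses boundedness. Then $G=H$ on the interval, contrary to the definition of $q_0$. So $G''<0$ on $(q_0,q_1]$, and $G$ is concave on $(-\infty,q_1]$.

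Choose a rational $m_0\in(q_0,q_1)$ with $2G(m_0)>H+G(q_1)$, and put $u_0=q_1-m_0$ and $\chi=G'(m_0)$. The function $G(m_0)+\chi u-G(m_0+u)$ is convex for $u\le u_0$. It vanishes at $0$ and is at least a positive multiple of $u^2$ near $0$. This gives \eqref{eq:concave}. Difference quotients compute $\chi$, since $G''$ is bounded.
\end{proof}

\begin{lemma}\label{lem:guard}
There is a rational $\kappa>0$ with the following property. For every sufficiently small rational $s>0$, put $g=\kappa s^2$. There are a constant $C_s$ and, for large $\ell$, an efficiently computable guard $[s,c_1,m_0]$, $[-s,1,m_0]$ such that, from any state and for any deletions, the new values $e',D'$ satisfy
\begin{equation}\label{eq:noloss}
D'\ge D-C_s\tau^2(|D|+1).
\end{equation}
Say that the guard \emph{fires} if $D'\ge D+2g-C_s\tau^2(|D|+1)$. If it does not fire, then
\begin{equation}\label{eq:quiet}
|e|\le r,\qquad e'-e=O(s^2|e|+X),\qquad\Delta=O(|e|+|\varphi|+\nu)\ \text{ for both samples}.
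\end{equation}
\end{lemma}
\begin{proof}
Note that $\tau^2(|D|+1)=|\varphi|+\tau^2$ and that $D'-D=O(1)$. For large $C_s$, the guard therefore fires whenever $|\varphi|>s^3$. So assume $|\varphi|\le s^3$, and take $\ell$ large enough that $\tau^2\le s^3$. Let $u_i,\Delta_i$ refer to the two samples. By \eqref{eq:dev2},
\begin{equation}\label{eq:gates}
u_1=se-c_1\varphi+O(\nu),\qquad u_2=-se-\varphi-s^2\Delta_1+O(\tau^2|\Delta_1|+\nu).
\end{equation}

In case (a) of Lemma~\ref{lem:shape}, take $m_0=q_0-sr/2$ and $c_1=1$, where we may assume that $r$ is rational. Each $\Delta_i$ is either $0$ or at most $G(q_0^+)-H<0$. This gives \eqref{eq:noloss}. For small $s$, the guard fires unless $\Delta_1=\Delta_2=0$. In that event $u_1,u_2\le sr/2$, so \eqref{eq:gates} gives $|e|\le r$. Also $e'-e=O(\rho)$.

In case (b), take a rational $c_1$ within $\tau^2$ of $1+\chi s^2$. Then
\[
D'-D=-\big((1+\chi s^2)\Delta_1+\Delta_2\big)+O(\tau^2).
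\]
Suppose a sample is deleted or has $u_i>u_0$. Then $\Delta_1+\Delta_2\le G(m_0+u_0)+H-2G(m_0)$, which is a negative constant by \eqref{eq:far}. So the guard fires if $s$ is small.

Otherwise \eqref{eq:concave} applies to both samples. By \eqref{eq:gates}, $u_1+u_2=-s^2\Delta_1+O(|\varphi|+\tau^2)$. Therefore
\[
(1+\chi s^2)\Delta_1+\Delta_2\le-\kappa_0\min\{u_1^2,1\}+O(|\varphi|+\tau^2).
\]
This proves \eqref{eq:noloss}. If $|e|>r$, then $|u_1|\ge sr/2$, and the guard fires provided $\kappa\le\kappa_0r^2/8$.

Finally, both gates lie where $G$ is Lipschitz, so $\Delta_i=O(s|e|+|\varphi|+\nu)$. Since $1-c_1=O(s^2)$, equation \eqref{eq:gates} gives $u_1-u_2=O(s|e|+s^2|\varphi|+\nu)$. Hence
\[
e'-e=s\big(G(m_0+u_1)-G(m_0+u_2)\big)+O(\rho)=O(s^2|e|+s^3|\varphi|+\nu).\qedhere
\]
\end{proof}

The exponent $3$ in the definition of $X$ matters. A guard that does not fire transfers only $O(s^3|\varphi|)$ from the lag to $e$. This is too small to cancel the signal $\omega\varphi=\Theta(s^2\varphi)$ carried by the probes.

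\begin{lemma}\label{lem:check}
Consider an inexact subset and $0\le j\le J$. Suppose that $(j-\frac12)g\le D\le(j+\frac32)g$ before and after every guard of check $j$. Then some guard of this check fires.
\end{lemma}
\begin{proof}
Suppose that none fires. The hypothesis gives $|\varphi|\le3g\delta$. By \eqref{eq:quiet}, we have $|e|\le2r$ before each probe and $|e|\le r$ after it. Hence every probe $[p,c,m]$ satisfies
\begin{equation}\label{eq:small}
|u|\le3r,\qquad|p\Delta|\le4r .
\end{equation}

\underline{Continuous case.} Since $4r<p_-G(q)$, no probe is deleted. So $\Delta=-\Lambda_uu$, where $\Lambda_u$ is a value of $|G'|$ on $[q-3r,q+3r]$. The effect of a probe is
\begin{equation}\label{eq:linear}
e\leftarrow(1-p^2\Lambda_u)e+p\Lambda_uc\varphi+O(\nu).
\end{equation}
Call a guard together with the following probe a \emph{round}. We first prove a claim.
\begin{quote}
If an expanding round starts with $X\le\sqrt s\,|e|$, it multiplies $|e|$ by at least $\lambda^2$ and ends with $X\le\sqrt s\,|e|$.
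\end{quote}
Let $e_0$ be the starting value. By \eqref{eq:quiet} and the hypothesis on $X$, all three samples have $\Delta=O_s(|e_0|)$. Also $\rho\le X\le|e_0|$. By \eqref{eq:slow}, $X$ increases by only $o(|e_0|)$. The guard changes $e$ by $O(\sqrt s\,|e_0|)$, and the term $O(\nu)$ in \eqref{eq:linear} has the same bound. The first inequality in \eqref{eq:probes} is strict on a compact interval. For small $s$, the round therefore ends with $|e|\ge\lambda^2|e_0|$. Since $\sqrt s+o(1)\le\lambda^2\sqrt s$, the claim follows.

Check $0$ starts with $X=\zeta^2$ and $|e|\ge G_0\zeta/2$. By the claim, its last guard is entered with $|e|\ge\lambda^{2K_0}G_0\zeta/2=G_0/2>r$. This contradicts \eqref{eq:quiet}.

For $j\ge1$, put $\varphi_j=jg\tau^2$. Before and after each guard, we have $\varphi\ge\varphi_j/2$ and $X\le3s^3\varphi_j$. By \eqref{eq:probes}, \eqref{eq:quiet} and \eqref{eq:linear}, a contracting round replaces $|e|$ by at most $|e|/2+O(s^3\varphi_j)$. For small $\delta$,
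\[
2^{-K_j}\le\lambda^{-2K_j}\le(j\tau^2)^2\le(\delta/g)\varphi_j\le s^3\varphi_j .
\]
Thus $e=O(s^3\varphi_j)$ just before the writing probe. Since $p_-\Lambda_u\ge3/4$ and $\omega=\Theta(s^2)$, just after that probe we have
\[
|e|\ge\tfrac38\omega\varphi_j-O(s^3\varphi_j)\ge\tfrac14\omega\varphi_j,\qquad X=O(s|e|)\le\sqrt s\,|e| .
\]
By the claim, the last guard is entered with
\[
|e|\ge\frac{\omega\varphi_j}{4(j\tau^2)^2}\ge\frac{\omega g}{4\delta}>r
\]
for small $\delta$. This again contradicts \eqref{eq:quiet}.

\underline{Jump case.} By \eqref{eq:small}, each probe has $|\Delta|<\Gamma$. So it is retained and its gate does not cross the jump. Thus $u\le\xi$ and $|\Delta|\le\Lambda|u|$.

Let $e_0,\varphi_0$ be the values at the start of the check, and put $Y=p_0|e_0|+\omega\varphi_0$. If $j=0$, then $\varphi_0=0$, $\nu=\zeta^2$ and $Y\ge p_0G_0\zeta/2$. If $j\ge1$, then $\varphi_0\ge g\tau^2/2$. In both cases $\varphi_0\ge0$ and $\xi+\nu=o(Y)$.

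The check has only eight samples. By \eqref{eq:quiet} and $|\Delta|\le\Lambda|u|$, each has $\Delta=O_s(Y)$. By \eqref{eq:slow}, $\varphi$ and $\nu$ change by $o(Y)$. Since $\omega=\Theta(s^2)$, the same bounds show that $e=O(Y)$ between guards and probes, and that each guard changes $e$ by $O(sY)$. The first probe therefore has
\[
u=p_0e_0+\omega\varphi_0+O(sY).
\]
If $e_0\ge0$, then $u\ge Y/2>\xi$, a contradiction. So $e_0<0$. The first probe changes $p_0e$ by at most $p_0^2\Lambda|u|+O(\rho)\le Y/3$. The second probe then has
\[
u\ge-p_0e_0+\omega\varphi_0-Y/3-O(sY)\ge Y/2>\xi,
\]
again a contradiction.
\end{proof}

\begin{lemma}\label{lem:lag}
For an inexact subset, $D\ge(j+1)g$ at the end of check $j$, for all $0\le j\le J$.
\end{lemma}
\begin{proof}
We use induction on $j$. Check $j$ starts with $D\ge jg$. Observe $\tilde D=\min\{D,(j+2)g\}$ before and after each guard. For large $\ell$, the right-hand side of \eqref{eq:noloss} is increasing in $D$. Hence, as long as $D\ge-g$, a guard decreases $\tilde D$ by at most $C_s\tau^2((j+2)g+1)$.

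At most two probes have $c\ne0$, and for them $|c|=\omega$. So all probes together decrease $\tilde D$ by at most $2\omega H+O(N\rho)\le g/4+o(1)$. By \eqref{eq:length}, the sum of all these bounds is at most
\[
O_s\big(\delta\log(1/\delta)\big)+g/4+o(1)\le g/2
\]
for small $\delta$. In particular, $D\ge(j-\frac12)g>-g$ at every observation.

If $D\ge(j+\frac32)g$ at some observation, the check ends with $D\ge(j+1)g$, as required. Otherwise Lemma~\ref{lem:check} applies and a guard fires. Immediately afterwards $D\ge jg+2g-g/2=(j+\frac32)g$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:yes}
For an exact subset that retains all non-item samples, the final deviation from the reference has norm $o(1)$.
\end{lemma}
\begin{proof}
The initial deviation has norm $O(A^2\zeta^2)$. Up to $O(\rho)$, a step multiplies the deviation by $I-\Lambda_u\bz\bz^\top$. Here $\Lambda_u\ge0$ is the absolute value of the difference quotient of $G$ between the reference gate and the actual gate; if they coincide, take $\Lambda_u=0$. This matrix has norm $\max\{1,\Lambda_u\|\bz\|^2-1\}$.

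In the continuous case, $G$ is globally Lipschitz. As long as the deviation has norm at most $3r$, the matrix norm is at most $\lambda^3$ for an expanding probe, by \eqref{eq:probes}. It equals $1$ for the other probes and, since $s$ is small, for the guards. There are $K_0+K'$ expanding probes. By induction, the deviation always has norm at most
\[
O\big((A^2+N)\zeta^2\big)\lambda^{3K_0+3K'}=O(A^2+N)\,\lambda^{-K'}=o(1),
\]
because $K'\ge J=\ell^2$.

In the jump case, as long as the deviation has norm less than $\xi$, no gate is separated from its reference gate by a jump. Every matrix then has norm $1$. By induction, the deviation always has norm $O((A^2+N)\zeta^2)=o(\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The numbers $\zeta$, $\xi$ and $\rho$ have $O(N)$ bits, so the construction takes polynomial time by Lemma~\ref{lem:offset}. The margin of a subset is $g\tau J/4-\tau D/2+o(1)$, where $D$ is its final lag.

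\underline{If.} By Lemma~\ref{lem:yes}, an exact subset that retains all non-item samples has margin $g\tau J/4+o(1)$.

\underline{Only if.} By Lemma~\ref{lem:lag}, an inexact subset has $D\ge gJ$. Its margin is at most $-g\tau J/4+o(1)$.

Finally, $\tau J=\sqrt{\delta J}$, and $n=k+N$ is at most a constant multiple of $J$ by \eqref{eq:length}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:epochs}}\label{app:epochs}

\begin{proof}
Take a one-epoch instance of size $n$ from Theorem~\ref{thm:nonconvex} or~\ref{thm:convex}, with a rational gap $\mu=\Theta(\sqrt n)$. Both constructions have $\bv^\top\bw^{(0)}=O(n)$. Add an output coordinate $y$ starting at $0$, and another coordinate starting at $-n^3$. The old samples are zero in these coordinates. We continue to write $\bw$ for the old coordinates. Implied constants may depend on $E$ and on all constants of the one-epoch construction.

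Let $H_0=\inf G$. Since $0<B<\infty$, we have $G(-\infty)=H>H_0=G(+\infty)$. Put $\Gamma_0=(H-H_0)/3$. Choose a rational $M>0$ such that $G\ge H-\Gamma_0$ on $(-\infty,-M]$ and $G\le H_0+\Gamma_0$ on $[M,\infty)$. Let
\[
p=2M/\mu,\qquad n_1=\big\lfloor\mu/(4p\lceil H\rceil)\big\rfloor=\Theta(n),\qquad S=pn_1=\Theta(\sqrt n).
\]
Append $n_1$ \emph{reading} samples $(-p\bv,p,0)$, followed by $P=Cn$ \emph{pushing} samples $(\mathbf 0,\frac12,\frac12)$. Here $C$ is a large integer constant. The coordinate $y$ never decreases. Every pushing gate is at most $-n^3/3$. By (R3), each retained pushing sample thus adds $H/2-O(n^{-3})$ to $y$ in every epoch.

A reading sample has gate $p(y-\bv^\top\bw)$. In the first epoch, the reading samples together increase $y-\bv^\top\bw$ by at most $2HS\le\mu/2$, and none decreases it. If the old samples give margin at least $\mu$, all these gates are at most $-M$. If they give margin at most $-\mu$, all these gates are at least $M$.

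Over all $E$ epochs we have $\bv^\top\bw=O(n)$, with a constant independent of $C$. Suppose at least half of the pushing samples are retained. For large $C$, we then have $y-\bv^\top\bw\ge n$ at all times after the first epoch. By (R3), every later reading step has $G=H_0+O(n^{-1/2})$. Put
\[
y_0=EPH/2+(E-1)SH_0 .
\]

\underline{If.} An exact subset that retains all non-item samples ends with $y\ge y_0+S(H-\Gamma_0)-o(1)$.

\underline{Only if.} An inexact subset that retains at least half of the pushing samples ends with $y\le y_0+S(H_0+\Gamma_0)+O(1)$. A subset that retains fewer than half ends with $y\le EPH/4+O(\sqrt n)$, which is smaller still.

The two bounds differ by $S\Gamma_0-O(1)=\Theta(\sqrt n)$. By (R3) and (R4), we can compute a rational $y_*$ within $1$ of $y_0+S(H+H_0)/2$. The new test vector $(\mathbf 0,\frac12,y_*/(2n^3))$ gives margin $(y-y_*)/2+o(1)$. The new instance has $\Theta(n)$ samples, which proves the theorem.
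\end{proof}

\end{document}
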